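# When Costly Screening Is Unnecessary with Multiple Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates heterogeneous objects and can screen agents by demanding effort that is burned. We show that she gains nothing from this instrument when values are independent and each has a density whose logarithmic derivative is nonincreasing and convex. Examples include exponential values and left-truncated normal and Gumbel values. Every incentive-compatible mechanism can then be replaced by one that demands no effort and weakly improves each agent's payoff distribution in the sense of second-order stochastic dominance. The result is exact and requires no symmetry. It holds in continuous markets with arbitrary capacities and, under Bayesian incentive compatibility, in finite markets with arbitrary downward-closed constraints. Increasing hazard rates, which suffice for one object, do not suffice for two. For two scarce object types, we also identify the efficient mechanism.

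## 1. Introduction

Appointments, housing units, and places in public programs are often rationed by queues and paperwork. Such ordeals reveal who cares most, but the effort they absorb benefits nobody. A planner who maximizes *residual surplus*, the value of the allocation net of this effort, must therefore decide whether to use them at all.

With one kind of object, the answer is known: if values have an increasing hazard rate, ordeals are unnecessary (Hartline and Roughgarden, 2008). With several kinds, an ordeal has a second use, since it can steer agents from a congested object to a plentiful one. Noda and Okada (2024) solve a benchmark in which symmetry removes this use. Their market has a continuum of agents, i.i.d. values, and equal capacities, and serial dictatorship is efficient there if the density is log-concave. They study unequal capacities and finite markets numerically. In those markets, the efficient mechanism solves a multidimensional screening problem with no known general solution.

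We show that the question about ordeals can be answered without solving that problem. Call $g'/g$ the *score* of a density $g$. Log-concavity says that the score is nonincreasing. We require in addition that it be convex. When values are independent and satisfy this condition, some efficient mechanism burns nothing.

Our first contribution establishes this for continuous markets (Theorem 1). The number of object types and their capacities are arbitrary, and each type may have its own value distribution. The conclusion is stronger than a comparison of optima. Given any feasible mechanism, there is a single payment-free mechanism that the utilitarian planner and every inequality-averse planner weakly prefer.

Our second contribution carries the result to finite markets (Theorem 5). Agents may have different distributions, and the feasibility constraint may be any downward-closed one. Every Bayesian incentive-compatible mechanism, including VCG and any equilibrium of a first-come-first-served race, is weakly Pareto dominated ex ante by a payment-free one. This is a multidimensional counterpart of the Hartline–Roughgarden theorem, with no approximation factor and no large-market limit.

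Our third contribution concerns the scope and use of the result. Increasing hazard rates are not enough once there are two objects (Theorem 2). With two oversubscribed object types, it is efficient to let each agent enter one of two free lotteries (Theorem 3). This proves and generalizes a numerical finding of Noda and Okada. Finally, our condition is preserved when each object comes in more variants (Theorem 4), which extends their comparative static on variety to asymmetric markets.

## 2. Related Literature

For a homogeneous good, efficient money burning is characterized by Hartline and Roughgarden (2008), Condorelli (2012), and Chakravarty and Kaplan (2013). The closest multidimensional result is that of Noda and Okada (2024). In their symmetric market it is sharper than ours, because it uses a weaker distributional assumption and names the efficient mechanism. Its proof relies on equal capacities and a continuum of agents. Tokarski (2025) compares tolls with quality reductions among deterministic mechanisms for two goods. Yang (2025) gives conditions under which a principal who can use money should not add costly instruments.

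Work on finite multidimensional markets has concentrated on approximation. Fotakis et al. (2016) and Goldner and Lundy (2025) compare residual surplus with first-best welfare. Goldner, Lundy, and Tsilivis (2026) and Cai, Li, and Wu (2026) obtain constant fractions of optimal residual surplus by combining free and priced mechanisms. These guarantees cover more distributions than our theorem, but they do not determine whether the optimum uses payments. We know of no earlier exact result of this kind for arbitrarily many asymmetric objects.

Miralles (2012) and Tokarski (2026) study efficient allocation when payments are excluded by assumption. Our theorems give conditions under which that assumption costs nothing. Tokarski (2026) also characterizes the payment-free optimum for two goods, and Theorem 3 identifies a class of distributions for which his pure-option menu remains optimal when ordeals are allowed.

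Several of our tools are borrowed. We work with convex indirect utilities, as in Rochet and Choné (1998). The use of convex orders to express feasibility follows Hart and Reny (2015) and Kleiner, Moldovanu, and Strack (2021). The passage to a single agent with a convex production cost appears in Kolesnikov et al. (2022). Our finite-market implementation resamples reports, as in Hartline and Lucier (2010) and Hartline, Kleinberg, and Malekian (2015). The new ingredient is the perturbation in Lemma 2.

## 3. Continuous Market

### 3.1 Model

A unit mass of agents faces $K$ object types with capacities $m=(m_1,\dots,m_K)$. An agent's valuation $v\in\mathbb R_+^K$ has distribution $F=G_1\otimes\cdots\otimes G_K$, with support $V$. If she receives the allocation $x$ and burns $p\ge0$, her payoff is $v\cdot x-p$.

Individual allocations lie in a nonempty compact convex set $X\subset\mathbb R_+^K$ that is *downward closed*: $0\le x'\le x\in X$ implies $x'\in X$. Unit demand is the case $X=\{x\ge0:\sum_kx_k\le1\}$.

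A mechanism is a pair of Borel maps $x:V\to X$ and $p:V\to\mathbb R_+$. Write $U(v)=v\cdot x(v)-p(v)$. The mechanism is *feasible* if $\mathbb E[x(v)]\le m$ and
$$U(v)\ge\max\{0,\ v\cdot x(v')-p(v')\}\qquad\text{for all }v,v'\in V.$$
It is *efficient* if it maximizes $\mathbb E[U]$ among feasible mechanisms, and *payment-free* if $p\equiv0$. A payment-free mechanism may still offer a choice among lotteries.

A payoff function $\hat U$ *dominates* $U$ if $\mathbb E[\Psi(\hat U)]\ge\mathbb E[\Psi(U)]$ for every nondecreasing concave $\Psi:\mathbb R\to\mathbb R$.

### 3.2 Removing Payments

**Definition 1 (Decreasing Convex Score).** A distribution $G$ with support $[\underline v,\infty)$, where $\underline v\ge0$, has a *decreasing convex score* (DCS) if it has a positive, continuously differentiable density $g$ on $(\underline v,\infty)$ and $b=g'/g$ is nonincreasing and convex there.

The class is closed under rescaling, upward shifts, and truncation from below. It contains the following families.

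| Distribution | Score $b(v)$ |
|---|---|
| Exponential | $-1$ |
| Gamma with shape $\alpha\ge1$ | $(\alpha-1)/v-1$ |
| Weibull with shape $\alpha\in[1,2]$ | $(\alpha-1)/v-\alpha v^{\alpha-1}$ |
| Normal, truncated below | $\mu-v$ |
| Gumbel, truncated below | $e^{\mu-v}-1$ |

**Theorem 1 (Continuous Market).** *Suppose that every $G_k$ has a DCS. For every feasible mechanism, there is a feasible payment-free mechanism whose payoff function dominates the original one. Moreover, a payment-free efficient mechanism exists.*

The theorem follows from a statement about one agent's menu. Let $\mathcal U$ be the set of convex functions $u:\mathbb R^K\to\mathbb R_+$ with $u(0)=0$ and all subgradients in $X$. These are the indirect utilities of menus with nonnegative prices and an outside option, and $\nabla u(v)$ is the allocation chosen by type $v$. Let $\mathcal H$ consist of the $u\in\mathcal U$ that are positively homogeneous of degree one on $\mathbb R^K_+$. These correspond to menus in which everything is free.

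**Proposition 1.** *Suppose that every $G_k$ has a DCS. For every $u\in\mathcal U$, there is an $h\in\mathcal H$ that dominates $u$ and satisfies*
$$\mathbb E[\Phi(\nabla h)]\le\mathbb E[\Phi(\nabla u)]\quad\text{for every nondecreasing convex }\Phi:\mathbb R^K\to\mathbb R.\tag{1}$$

To see the idea, take a menu with payments. There is a direction $z\ge0$ such that all options extending far enough in that direction are costly and include every object on which $z$ is positive. We change these options in two ways. First, we add a surcharge, which leads their takers to choose what types lower along $z$ used to choose. Second, we grant a rebate proportional to
$$Q(v)=\int_0^1\frac{f(v+\sigma z)}{f(v)}\,d\sigma,$$
where $f$ is the density of $F$. With these weights, the two changes amount to exchanging outcomes between equal masses of lower and higher types. To first order, the average payoff is unchanged and its dispersion falls.

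The rebate depends on the private type, so agents must select it voluntarily. Convexity of the score makes $Q$ convex, which permits this. Monotonicity of the score makes $Q$ decreasing, so the rebate is delivered by lowering the payment *and* the allocation. The planner thus obtains the same welfare from fewer objects. Appendix A turns this observation into a proof.

### 3.3 Scope of the Result

With one object, an increasing hazard rate gives the efficiency conclusion of Theorem 1. With two, a stronger assumption is unavoidable.

**Theorem 2 (Increasing Hazard Rates Are Not Enough).** *There is a unit-demand continuous market with two object types and independent values, each with a smooth density and a nondecreasing hazard rate, in which some feasible mechanism has strictly higher residual surplus than every feasible payment-free mechanism.*

In the example, most agents value object 2 at nearly the same high level. An ordeal attached to a better chance at object 1 draws some of them away from object 2 while deterring most other applicants.

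The second density in the example is not log-concave. We do not know whether log-concavity alone suffices for Theorem 1. In particular, our proof does not cover uniform values.

### 3.4 The Efficient Mechanism with Two Object Types

Let $K=2$ and $m_1,m_2>0$, with unit demand. The *random favorite mechanism* (RF) offers a free choice between object 1 with probability $a_1$ and object 2 with probability $a_2$, where
$$a_1\Pr(a_1v_1>a_2v_2)=m_1,\qquad a_2\Pr(a_2v_2>a_1v_1)=m_2.\tag{2}$$
Under DCS, these equations have a unique positive solution. RF is feasible when $a_1,a_2\le1$, that is, when neither object has fewer applicants than units.

**Theorem 3.** *If $G_1$ and $G_2$ have a DCS and $a_1,a_2\le1$, then RF is efficient.*

Noda and Okada (2024) find RF by solving a discretized linear program with standard exponential values and $m=(0.4,0.1)$. There $a=(0.6,0.3)$, so Theorem 3 applies.

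### 3.5 The Role of Variety

Suppose that a recipient of object $k$ may pick one of $n_k$ variants, such as a time of day at a clinic, and that capacity binds only at the level of the object. If the variants have i.i.d. values with distribution $G_k$, the value of the object has distribution $G_k^{n_k}$.

**Theorem 4.** *If $G$ has a DCS, so does $G^\alpha$ for every real $\alpha\ge1$.*

Thus, once our condition holds, it continues to hold when variants are added to any of the objects. For example, $G(v)=(1-e^{-v})^{1/4}$ has a decreasing hazard rate, so a single object with this distribution calls for full screening. But $G^4$ is exponential. With at least four variants of each object, ordeals are therefore unnecessary, whatever the number of objects and their capacities.

## 4. Finite Market

### 4.1 Model

Let $I$ be a finite set of agents. The values $v^i_k\sim G^i_k$ are mutually independent, and $V^i$ is the support of $v^i$. Feasible allocation profiles form a nonempty compact, convex, downward-closed set $\mathcal X\subset\mathbb R_+^{I\times K}$. This covers random matchings with arbitrary capacities, additive demand, and lotteries over any downward-closed family of assignments.

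A mechanism is a Borel map from report profiles to allocations in $\mathcal X$ and nonnegative payments. Let $\bar x^i(v^i)$ and $\bar p^i(v^i)$ be agent $i$'s expected allocation and payment when the others report truthfully, and put $U^i(v^i)=v^i\cdot\bar x^i(v^i)-\bar p^i(v^i)$. The mechanism is *feasible* if
$$U^i(v^i)\ge\max\{0,\ v^i\cdot\bar x^i(w)-\bar p^i(w)\}\qquad\text{for all }i\text{ and }v^i,w\in V^i.$$
It is *efficient* if it maximizes $\sum_i\mathbb E[U^i]$ among feasible mechanisms.

### 4.2 Removing Payments

**Theorem 5 (Finite Market).** *Suppose that every $G^i_k$ has a DCS. For every feasible mechanism, there is a feasible payment-free mechanism under which each agent's interim payoff function dominates her original one. Moreover, a payment-free efficient mechanism exists.*

Capacities must now be respected at every profile, so saving objects on average is not enough. This is where the full strength of (1) is used. It implies that the new allocation can be produced from the old mechanism by replacing each report with a random report of the same distribution and then discarding some objects. The replacement has no effect on what other agents expect.

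The new mechanism uses the prior and is Bayesian incentive compatible. It need not be strategy-proof, even if the original mechanism is. Theorem 5 therefore does not settle the finite-market problem under the dominant-strategy requirement that Noda and Okada impose.

## 5. Concluding Remarks

For independent values with decreasing convex scores, ordeals add nothing to what a planner can achieve by letting agents choose among lotteries. This remains true when objects are unequally scarce, when agents differ, and when the market is small. In these environments, the design problem reduces exactly to mechanism design without transfers.

The comparison concerns distributions of payoffs. Types with very high values may prefer the ordeal, although every agent weakly prefers its removal before learning her type. It remains open whether convexity of the score can be dropped and which forms of correlation the result tolerates.

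# Appendix

## A. Removing Payments

We first show that a planner who faces one agent and a convex production cost never uses payments. A minimax argument then gives Proposition 1, from which Theorems 1 and 5 follow.

### A.1 Preliminaries

Let $\Omega=\mathbb R_+^K$ and $R=\max_{x\in X}|x|$. We use three standard facts.

**(F1)** A finite convex function has all its subgradients in $X$ if and only if
$$u(v)-u(w)\le\max_{x\in X}x\cdot(v-w)\quad\text{for all }v,w.\tag{3}$$
Hence members of $\mathcal U$ are nondecreasing and $R$-Lipschitz. A supremum of affine functions belongs to $\mathcal U$ if their slopes lie in $X$, their intercepts are nonpositive, and one of them is identically zero.

**(F2)** The sets $\mathcal U$ and $\mathcal H$ are convex, and compact under locally uniform convergence. Along a convergent sequence, gradients converge almost everywhere (Rockafellar, 1970, Theorem 24.5).

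**(F3)** If $h\in\mathcal H$ and $v\in\Omega$, then $h(v)$ is the directional derivative of $h$ at $0$, so $h(v)=\max_{x\in\partial h(0)}v\cdot x$. Thus $h$ is the indirect utility of the free menu $\partial h(0)\subset X$. At interior points of differentiability, the unique best option is $\nabla h(v)$.

Call a DCS distribution *regular* if $\underline v=0$ and its score is Lipschitz and strictly decreasing. Its density is then positive and continuously differentiable on $[0,\infty)$. All DCS densities are log-concave and so decay at least exponentially.

**Lemma 1.** *For every DCS density $g$, there are regular densities $g_n$ with $\int(1+v)|g_n-g|\,dv\to0$.*

*Proof.* Put $r_n=\underline v+1/n$. Keep $g$ on $[r_n,\infty)$, and replace it on $[0,r_n]$ by
$$g(r_n)\exp\{-b(r_n)(r_n-v)-N_n(r_n-v)^2/2\}.$$
This continues the score to the left with slope $-N_n$. For large $N_n$, the new score is convex, nonincreasing, and Lipschitz, and the mass on $[0,r_n]$ is at most $1/n$. Multiply by $e^{-v^2/n}$, which makes the score strictly decreasing, and normalize. Dominated convergence gives the claim. ∎

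### A.2 A Single Agent with a Convex Cost

A *test pair* consists of a nondecreasing concave $C^1$ function $\Psi:\mathbb R\to\mathbb R$ and a convex $C^2$ function $\Phi:\mathbb R^K\to\mathbb R$ with strictly positive partial derivatives. Define
$$J(u)=\int_\Omega[\Psi(u)-\Phi(\nabla u)]f.$$
This functional is concave, and it is continuous on $\mathcal U$ by (F2).

**Lemma 2.** *If every $G_k$ is regular, every maximizer of $J$ over $\mathcal U$ belongs to $\mathcal H$.*

*Proof.* Suppose that a maximizer $u$ is not in $\mathcal H$. The function $v\mapsto u(v^+)$ is convex, agrees with $u$ on $\Omega$, and satisfies (3) because $X$ is downward closed. We may therefore assume that $u(v)=u(v^+)$.

Put $\lambda(v)=\nabla\Phi(\nabla u(v))$. For Lipschitz $\psi$ on $\Omega$, define
$$T(\psi)=-\int_\Omega(\lambda\cdot\nabla\psi)f,\qquad L(\psi)=\int_\Omega\Psi'(u)\psi f+T(\psi).$$
Differentiating $J$ along the segment from $u$ to $\tilde u$ gives
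$$L(\tilde u-u)\le0\quad\text{for every }\tilde u\in\mathcal U.\tag{4}$$
We construct two members of $\mathcal U$ that together contradict (4).

*Step 1: A direction in which the extreme options are costly.* Let $t(x)=\sup_v\{x\cdot v-u(v)\}$ be the price of $x$. This function is convex, lower semicontinuous, and nonnegative, and $t(0)=0$. The closure $A$ of $\{t<\infty\}$ is a compact convex subset of $X$, and
$$u(v)=\max_{x\in A}\{x\cdot v-t(x)\},$$
with set of maximizers $\partial u(v)$.

The support function of $A$ is differentiable almost everywhere. So for almost every strictly positive $z^0$, the function $x\mapsto z^0\cdot x$ has a unique maximizer on $A$. If all these maximizers had price zero, $u$ would equal that support function almost everywhere on $\Omega$, and hence everywhere on $\Omega$. This would put $u$ in $\mathcal H$. We can thus fix a strictly positive $z^0$ whose unique maximizer $x^*$ has $t(x^*)\in(0,\infty]$. In particular, $x^*\ne0$.

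Let $S=\{k:x^*_k>0\}$, and let $z$ equal $z^0$ on $S$ and zero elsewhere. For $x\in A\setminus\{x^*\}$,
$$z\cdot x\le z^0\cdot x<z^0\cdot x^*=z\cdot x^*=:c^*.$$
By compactness of $A$ and lower semicontinuity of $t$, there are $c\in(0,c^*)$ and $\delta>0$ such that
$$x\in A,\ z\cdot x\ge c\quad\Longrightarrow\quad t(x)\ge\delta\ \text{ and }\ x_k\ge\delta\text{ for all }k\in S.\tag{5}$$

Define $\gamma(x)=(z\cdot x-c)^+$ and $\chi(v)=\max_{x\in\partial u(v)}\gamma(x)$. Along every line in direction $z$, the slope of $u$ tends to $c^*$. Hence $\chi>0$ on a subset of $\Omega$ of positive measure. If $v_k<0$ for some $k\in S$, every subgradient at $v$ has $x_k=0$, so $\chi(v)=0$ by (5).

*Step 2: The surcharge.* Define
$$u^-(v)=\min_{\sigma\in[0,1]}\{u(v-\sigma z)+c\sigma\}.$$
This function is convex and nonnegative, vanishes at $0$, and satisfies (3). Thus $u^-\in\mathcal U$. The expression in braces is convex in $\sigma$, so its total decrease is the integral of the negative part of its derivative:
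$$u(v)-u^-(v)=\int_0^1\chi(v-\sigma z)\,d\sigma.\tag{6}$$

*Step 3: The rebate.* Write $b_k$ for the score of $G_k$. For $v\in\Omega$, let
$$Q(v)=\int_0^1\frac{f(v+\sigma z)}{f(v)}\,d\sigma=\int_0^1\exp\Big(\sum_{k\in S}\int_0^{\sigma z_k}b_k(v_k+r)\,dr\Big)d\sigma.$$
The exponent is convex in $v$, so $Q$ is convex. The derivative of the exponent in $v_k$ is $b_k(v_k+\sigma z_k)-b_k(v_k)$, which is bounded and is negative for $k\in S$ and $\sigma>0$. Consequently, $0<Q\le Q(0)$, the gradient $\nabla Q$ is bounded, $\partial_kQ<0$ for $k\in S$, and $\partial_kQ=0$ otherwise.

Take $\epsilon>0$ with $\epsilon c^*\max\{Q(0),\sup|\nabla Q|\}\le\delta$. Let $u^\epsilon$ be the supremum, over $x$ with $t(x)<\infty$ and $w\in\Omega$, of the affine functions
$$v\mapsto x\cdot v-t(x)+\epsilon\gamma(x)\,[Q(w)+\nabla Q(w)\cdot(v-w)].$$
By (5), each slope lies between $0$ and $x$, and hence in $X$. Each intercept is at most $-t(x)+\epsilon\gamma(x)Q(0)\le0$, by convexity of $Q$ and (5). The choice $x=0$ gives the zero function. Thus $u^\epsilon\in\mathcal U$. Since $Q$ is the upper envelope of its tangents,
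$$u^\epsilon(v)=\max_{x\in A}\{x\cdot v-t(x)+\epsilon\gamma(x)Q(v)\}\qquad(v\in\Omega).\tag{7}$$

If $u$ is differentiable at $v$, any maximizers $x_\epsilon$ in (7) converge to $\nabla u(v)$ as $\epsilon\to0$, and
$$\chi(v)Q(v)\le\frac{u^\epsilon(v)-u(v)}{\epsilon}\le\gamma(x_\epsilon)Q(v).$$
On $\Omega$, define
$$\phi_\epsilon=\frac{u^\epsilon-u}{\epsilon}+(u^--u),\qquad (D\alpha)(v)=Q(v)\alpha(v)-\int_0^1\alpha(v-\sigma z)\,d\sigma.$$
Each $\phi_\epsilon$ is Lipschitz. These functions are uniformly bounded and converge almost everywhere to $D\chi$ as $\epsilon\to0$. By (4),
$$L(\phi_\epsilon)\le0.\tag{8}$$

*Step 4: The exchange identity.* Let $\alpha$ and $\beta$ be bounded measurable functions on $\mathbb R^K$, with $\alpha(v)=0$ whenever $v_k<0$ for some $k\in S$. Then
$$\int_\Omega\beta\,(D\alpha)f=\int_\Omega f(w)\int_0^1\alpha(w-\sigma z)\,[\beta(w-\sigma z)-\beta(w)]\,d\sigma\,dw.\tag{9}$$
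To see this, substitute $w=v+\sigma z$ in $\int_\Omega\beta(v)\alpha(v)f(v+\sigma z)\,dv$. The domain $\Omega+\sigma z$ can be enlarged to $\Omega$ because $\alpha(w-\sigma z)=0$ on the difference.

Take $\alpha=\chi$ and $\beta=\Psi'(u)$. Since $u$ is nondecreasing and $\Psi$ is concave, (9) gives
$$\int_\Omega\Psi'(u)(D\chi)f\ge0.\tag{10}$$

*Step 5: The cost saving for a smoothed menu.* Let $\xi$ have a smooth density supported in the intersection of $\Omega$ with the unit ball. Define
$$u_n(v)=\mathbb E[u(v-\xi/n)],\qquad\chi_n=\gamma(\nabla u_n),\qquad\lambda_n=\nabla\Phi(\nabla u_n),$$
and let $T_n$ be $T$ with $\lambda_n$ in place of $\lambda$.

The function $u_n$ is smooth and convex, with bounded Hessian and gradient in $A$. Moreover, $|u_n-u|\le R/n$ and $\nabla u_n\to\nabla u$ almost everywhere. If $v_k<0$ for some $k\in S$, then $\partial_ku_n=0$ near $v$, so $\chi_n$ vanishes near $v$ by (5).

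Almost everywhere,
$$\nabla\chi_n=\mathbf 1\{z\cdot\nabla u_n>c\}\,(\nabla^2u_n)z,\qquad\partial_k(D\chi_n)=\chi_n\partial_kQ+D(\partial_k\chi_n).$$
Apply (9) with $\alpha=\partial_k\chi_n$ and $\beta=\lambda_{n,k}$, and sum over $k$. To evaluate the inner integral, fix $w$ and put $y(\sigma)=\nabla u_n(w-\sigma z)$. Since $z\cdot y(\sigma)$ is nonincreasing, it exceeds $c$ on an initial subinterval of $[0,1]$, of length $\sigma_0$ say. There $\nabla\chi_n(w-\sigma z)=-y'(\sigma)$. The inner integral is therefore
$$-\int_0^{\sigma_0}y'(\sigma)\cdot[\nabla\Phi(y(\sigma))-\nabla\Phi(y(0))]\,d\sigma=-\big[\Phi(y(\sigma_0))-\Phi(y(0))-\nabla\Phi(y(0))\cdot(y(\sigma_0)-y(0))\big],$$
which is nonpositive by convexity of $\Phi$. It follows that
$$T_n(D\chi_n)\ge-\int_\Omega\chi_n(\lambda_n\cdot\nabla Q)f\ \longrightarrow\ \Gamma:=-\int_\Omega\chi(\lambda\cdot\nabla Q)f.\tag{11}$$
By Steps 1 and 3 and strict positivity of $\lambda$, we have $\Gamma>0$.

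*Step 6: Removing the smoothing.* Both $\nabla^2\Phi$ and $\nabla^2u_n$ are positive semidefinite, so $\operatorname{div}\lambda_n=\operatorname{tr}(\nabla^2\Phi\,\nabla^2u_n)\ge0$. For bounded Lipschitz $\psi\ge0$, integration by parts gives
$$T_n(\psi)=\int_\Omega\psi\,(f\operatorname{div}\lambda_n+\lambda_n\cdot\nabla f)+\sum_k\int_{\Omega\cap\{v_k=0\}}\psi\lambda_{n,k}f\ \ge\ -C\int_\Omega\psi|\nabla f|,\tag{12}$$
where $C=\max_X|\nabla\Phi|$. The function $|\nabla f|$ is integrable because the scores are Lipschitz.

We next compare $\phi_\epsilon$ with $D\chi_n$. Jensen's inequality for $t$ gives
$$\nabla u_n(v)\cdot v-t(\nabla u_n(v))\ge\mathbb E\big[u(v-\xi/n)+\nabla u(v-\xi/n)\cdot\xi/n\big]\ge u(v)-2R/n.$$
Using $x=\nabla u_n(v)$ in (7), we obtain $u^\epsilon-u\ge\epsilon\chi_nQ-2R/n$ on $\Omega$. Identity (6) also holds for $u_n$ and $\chi_n$, so $\int_0^1\chi_n(v-\sigma z)\,d\sigma$ is within $2R/n$ of $u(v)-u^-(v)$. Therefore
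$$\psi_n:=\phi_\epsilon-D\chi_n+\frac{2R}{n}\Big(1+\frac1\epsilon\Big)\ge0\quad\text{on }\Omega.$$
Since $T_n$ vanishes on constants, (12) yields
$$T_n(\phi_\epsilon)\ge T_n(D\chi_n)-C\int_\Omega\psi_n|\nabla f|.$$
Let $n\to\infty$ with $\epsilon$ fixed. By (11) and dominated convergence,
$$T(\phi_\epsilon)\ge\Gamma-C\int_\Omega|\phi_\epsilon-D\chi|\,|\nabla f|.$$
Now let $\epsilon\to0$ and use (10). We obtain $\liminf_{\epsilon\to0} L(\phi_\epsilon)\ge\Gamma>0$, which contradicts (8). ∎

### A.3 Proof of Proposition 1

Fix a test pair, and approximate each $G_k$ as in Lemma 1. The quantity $|\Psi(u)-\Phi(\nabla u)|$ is bounded by a multiple of $1+|v|$, uniformly over $\mathcal U$. The corresponding functionals therefore converge to $J$ uniformly on $\mathcal U$. Lemma 2 and (F2) give
$$\max_{\mathcal H}J=\max_{\mathcal U}J\quad\text{for every test pair.}\tag{13}$$

Fix $u\in\mathcal U$ and finitely many test pairs, with functionals $J_1,\dots,J_N$. These are concave and continuous on the compact convex set $\mathcal H$, so the minimax theorem gives
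$$\max_{h\in\mathcal H}\min_j\,[J_j(h)-J_j(u)]=\min_{\theta}\max_{h\in\mathcal H}\sum_j\theta_j[J_j(h)-J_j(u)],$$
where $\theta$ ranges over probability vectors. A convex combination of test pairs is a test pair, so the right side is nonnegative by (13).

The compact sets $\{h\in\mathcal H:J(h)\ge J(u)\}$ thus have the finite intersection property. Let $h$ belong to all of them. Taking $\Psi=0$ gives (1) for test functions $\Phi$. Scaling $\Phi$ down to zero gives $\mathbb E[\Psi(h)]\ge\mathbb E[\Psi(u)]$ for test functions $\Psi$. General $\Psi$ and $\Phi$ are uniform limits of test functions, on $\mathbb R_+$ and $X$ respectively: mollify both, and add a small multiple of $\sum_kx_k$ to $\Phi$. ∎

### A.4 Proof of Theorem 1

Given a feasible mechanism, put
$$u(v)=\max\Big\{0,\ \sup_{v'\in V}\,[v\cdot x(v')-p(v')]\Big\}.\tag{14}$$
Then $u\in\mathcal U$, $u=U$ on $V$, and $\nabla u=x$ almost everywhere on $V$. Take $h$ from Proposition 1 and offer the free menu $\partial h(0)$, with a Borel selection of best options. By (F3), the payoff function is $h$. Applying (1) with $\Phi(x)=x_k$ gives $\mathbb E[\nabla h]\le\mathbb E[\nabla u]\le m$.

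By (F2), $\mathbb E[h]$ attains its maximum on $\{h\in\mathcal H:\mathbb E[\nabla h]\le m\}$. The corresponding mechanism is efficient. ∎

### A.5 Proof of Theorem 5

We use the following theorem (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 7.A). If bounded random vectors $Y$ and $Z$ satisfy $\mathbb E[\Phi(Y)]\le\mathbb E[\Phi(Z)]$ for all nondecreasing convex $\Phi$, they can be coupled so that $Y\le\mathbb E[Z\mid Y]$ almost surely.

Let $X^i$ be the projection of $\mathcal X$ on agent $i$, and let $F^i$ be the law of $v^i$. Define $u^i$ from $(\bar x^i,\bar p^i)$ as in (14), and take $h^i$ from Proposition 1 with $X=X^i$. By (1), we can couple $Y\sim\nabla h^i(v^i)$ and $Z\sim\bar x^i(v^i)$ as above.

Given a report $v^i$, draw $Z$ conditional on $Y=\nabla h^i(v^i)$. Then draw $w^i$ from $F^i$ conditional on $\bar x^i(w^i)=Z$. Make these draws independently across agents. If $v^i\sim F^i$, then $w^i\sim F^i$, and
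$$y^i(v^i):=\mathbb E[\bar x^i(w^i)\mid v^i]\ge\nabla h^i(v^i)$$
outside a Borel null set. Call a report *exceptional* if it lies in this set, lies on the boundary of $\Omega$, or is a point at which $h^i$ is not differentiable.

The new mechanism charges nothing. At a profile $\mathbf v$ without exceptional reports, it allocates
$$\hat x^i_k(\mathbf v)=\frac{\partial_kh^i(v^i)}{y^i_k(v^i)}\ \mathbb E[x^i_k(\mathbf w)\mid\mathbf v],$$
where $x$ is the original allocation rule and $0/0=0$. If exactly one report $v^i$ is exceptional, agent $i$ receives a best element of $\partial h^i(0)$ for $v^i$, and the others receive nothing. At all other profiles, nothing is allocated. Every outcome lies in $\mathcal X$, by convexity and downward closedness.

The other agents' resampled reports have their original joint law, and their own reports are exceptional with probability zero. Hence agent $i$'s interim allocation at a nonexceptional report is $\nabla h^i(v^i)$. At every report, it is thus a best element of the fixed menu $\partial h^i(0)$ for the reported type. Truthful reporting is optimal and yields $h^i(v^i)\ge0$. This proves the first claim.

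For existence, take a sequence of feasible payment-free mechanisms whose residual surplus approaches the supremum. Along a subsequence, the indirect utilities converge to some $h^i\in\mathcal H$, and the allocation rules converge weakly in $L^2$. The limiting rule lies in $\mathcal X$ almost everywhere, and we set it to zero elsewhere. By (F2), its interim allocations equal $\nabla h^i$ almost everywhere. Treating the remaining reports as exceptional, as above, gives an efficient payment-free mechanism. ∎

## B. Proofs of the Other Results

### B.1 Payment-Free Menus with Two Object Types

For $s>0$, let $h_s(v)=\max\{v_1,sv_2\}$. For $\lambda\in\mathbb R^2$, let $L_\lambda(u)=\mathbb E[u]-\lambda\cdot\mathbb E[\nabla u]$.

**Lemma 3.** *Let $K=2$, and let $F$ have a density and finite means. If $\lambda\ge0$ and $L_\lambda(h_s)\le0$ for all $s>0$, then every feasible payment-free mechanism has residual surplus at most $\lambda\cdot m$.*

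*Proof.* Let $h$ be the indirect utility. By convexity,
$$h(r,1)=\alpha_0+\alpha_1r+\int_{(0,\infty)}(r-s)^+\,\nu(ds)$$
for some $\alpha_1\ge0$ and a finite measure $\nu$. By homogeneity, $\partial_2h(r,1)=\alpha_0-\int_{(0,r]}s\,d\nu$ for almost every $r$. This is nonnegative, so $\alpha_2:=\alpha_0-\int s\,d\nu\ge0$, and
$$h=\alpha_1v_1+\alpha_2v_2+\int h_s\,\nu(ds).$$
Letting $s\to0$ in $L_\lambda(h_s)\le0$, and $s\to\infty$ in $L_\lambda(h_s/s)\le0$, gives $L_\lambda(v_1)\le0$ and $L_\lambda(v_2)\le0$. Hence $L_\lambda(h)\le0$, so $\mathbb E[h]\le\lambda\cdot m$. ∎

### B.2 Proof of Theorem 2

Let $v_1$ be standard exponential. To begin, let $v_2$ equal $1$ with probability $0.9$ and be uniform on $[0,1]$ otherwise. Put $\mu=\mathbb E[v_2]$ and
$$\Lambda(s)=\mathbb E[e^{-sv_2}]=0.1\,\frac{1-e^{-s}}{s}+0.9e^{-s}.$$
For $N>0$, define
$$\kappa=\max_{s\ge N}\Lambda(s)(1-N/s)\in(0,1),\qquad\lambda_2=\frac{\mu}{1-\kappa},\qquad\lambda_1=1+N\lambda_2.$$
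Because $v_1$ is exponential, every indirect utility satisfies $\mathbb E[u]-\mathbb E[\partial_1u]=\mathbb E[u(0,v_2)]$. Also, $\mathbb E[\nabla h_s]=(\Lambda(s),s(1-\Lambda(s)))$. Therefore
$$L_\lambda(h_s)=\lambda_2s\,[\Lambda(s)(1-N/s)-\kappa]\le0\quad\text{for all }s>0.\tag{15}$$

As $N\to\infty$, the function $N\Lambda(N\tau)(1-1/\tau)$ converges to $0.1(1-1/\tau)/\tau$ uniformly on $\tau\ge1$. The limit has its unique maximum at $\tau=2$ and vanishes at infinity. Hence the maximizers $s$ defining $\kappa$ satisfy $N/s\to1/2$. Fix $N$ and such an $s>2$ with $N/s<0.51$.

Put $q=s-2$ and add one costly option:
$$u_\delta(v)=\max\{v_1,\ (1+\delta)v_1-\delta q,\ sv_2\}.$$
An agent takes object 2 when $v_1<r:=sv_2-\frac{\delta}{1+\delta}(sv_2-q)^+$. She takes the costly option when $v_1>\max\{r,q\}$. Thus
$$\frac{L_\lambda(u_\delta)}{\lambda_2s}=\Big(1-\frac Ns\Big)\mathbb E[e^{-r}]-\delta\,\frac Ns\,\mathbb E[e^{-\max\{r,q\}}]-\kappa.$$
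This vanishes at $\delta=0$. Its right derivative there is
$$\Big(1-\frac Ns\Big)\mathbb E[(sv_2-q)^+e^{-sv_2}]-\frac Ns\,\mathbb E[e^{-\max\{sv_2,q\}}]\ \ge\ e^{-s}\big[0.49\cdot1.8-0.51\,(0.9+0.1e^2)\big]>0.$$
Fix $\delta\in(0,1)$ with $L_\lambda(u_\delta)>0$.

Now give $v_2$ the distribution $G_2(v)=0.1v+0.9v^n$ on $[0,1]$. Its density is nondecreasing, so its hazard rate is increasing. Keep $N$ and the menu $u_\delta$, and recompute $\mu$, $\Lambda$, $\kappa$, and $\lambda$. Inequality (15) still holds. As $n\to\infty$, the law of $v_2$ converges weakly to the original one and $\Lambda$ converges uniformly. Hence $L_\lambda(u_\delta)>0$ for large $n$.

The menu $u_\delta/s$ satisfies unit demand. Let $m$ be the vector of quantities it uses. Its residual surplus exceeds $\lambda\cdot m$, and Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 3

Let $P(s)=\Pr(v_1>sv_2)\in(0,1)$ and $m(s)=\mathbb E[\nabla h_s]=(P(s),s(1-P(s)))$. The ratio $m_2(s)/m_1(s)$ increases strictly and continuously from $0$ to $\infty$. So every positive capacity vector is uniquely of the form $a_1m(s)$, and (2) has the unique solution $(a_1,sa_1)$.

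Define $W(a_1m(s))=a_1\mathbb E[h_s]$. This function is homogeneous of degree one and equals the residual surplus of RF whenever RF is feasible.

Suppose first that $G_1$ and $G_2$ are regular. Then $P$ and $\mathbb E[h_s]$ are $C^2$ in $s$, and the ratio above has a positive derivative, so $W$ is $C^2$. We show that $W$ is increasing and concave. Rescaling $v_2$ only rescales an argument of $W$, so it suffices to check the derivatives at $m(1)$. Put $\lambda=\nabla W(m(1))$, and label the objects so that $\lambda_1\ge\lambda_2$.

Let $\ell(s)=L_\lambda(h_s)=W(m(s))-\lambda\cdot m(s)$. Then $\ell'(1)=0$, and $\ell''(1)$ is the Hessian of $W$ evaluated in the direction $m'(1)$. That Hessian annihilates $m(1)$, and $m'(1)$ is not parallel to $m(1)$. It therefore suffices to show that $\lambda_2>0$ and $\ell''(1)\le0$.

Differentiating, and integrating by parts in the derivative of $m_2(s)$, we get
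$$\ell'(s)=\int_0^\infty r\,\big[G_1(sr)\,(g_2(r)+\lambda_2g_2'(r))+\lambda_1g_1(sr)g_2(r)\big]\,dr.\tag{16}$$
Put $\eta=G_1g_2$ and $\rho=g_1/G_1$. The function $\rho$ is nonincreasing (see B.4). The equation $\ell'(1)=0$ can be written as
$$\lambda_2\int\eta=\int r\eta+(\lambda_1-\lambda_2)\int rg_1g_2,$$
so $\lambda_2>0$.

Define
$$B(r)=\int_0^r y\,\eta(y)\,[1+\lambda_2b_2(y)+\lambda_1\rho(y)]\,dy,\qquad E(r)=\lambda_1r\eta(r)-B(r).$$
Both functions vanish at $0$. Both vanish at infinity, since $B(\infty)=\ell'(1)$. Moreover,
$$E'(r)=r\eta(r)\,[\lambda_1/r-1+(\lambda_1-\lambda_2)b_2(r)].$$
The bracketed factors in $B'$ and $E'$ are nonincreasing. Each function therefore rises and then falls, so $B\ge0$ and $E\ge0$.

Differentiate (16), use $\rho'=\rho(b_1-\rho)$, and integrate by parts:
$$\ell''(1)=\int r\rho B'+\lambda_1\int r^2\eta\rho'=-\int\rho B+\int r\rho'E\le0.$$
The boundary terms vanish because $r\rho(r)$ is bounded.

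Thus $W$ is increasing and concave. For the actual capacities $m$, take $\lambda=\nabla W(m)$. Then $\lambda\cdot m=W(m)$ and $L_\lambda(h_s)\le0$ for all $s$. By Lemma 3, no feasible payment-free mechanism yields more than $W(m)$.

For general DCS distributions, use the approximations of Lemma 1. A free menu that is feasible under $F$ is feasible under the $n$th approximation for some capacities $m^n\to m$, so its surplus there is at most $W_n(m^n)$. The functions $P$ and $s\mapsto\mathbb E[h_s]$ converge locally uniformly. Since $m_2(s)/m_1(s)$ is strictly increasing, $W_n(m^n)\to W(m)$, and the bound persists. Theorem 1 extends it to all feasible mechanisms, and RF attains it. ∎

### B.4 Proof of Theorem 4

The score of $G^\alpha$ is $b+(\alpha-1)\rho$, where $\rho=g/G$. It suffices to show that $\rho$ is nonincreasing and convex.

Since $b$ is nonincreasing, $g(v)\ge\int_{\underline v}^vbg\ge b(v)G(v)$. Hence $y:=\rho-b\ge0$, and $\rho'=-\rho y\le0$.

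Let $b'$ be the right derivative of $b$, which is nondecreasing. The function $\rho'$ is locally Lipschitz, and almost everywhere
$$\rho''=\rho M,\qquad M:=y^2+\rho y+b'=y^2-y'.$$
As Stieltjes measures, $dM=[2y^3-(2y+\rho)M]\,dv+db'$. The logarithmic derivative of $G/\rho^2$ is $\rho+2y$, so
$$d\Big(\frac{GM}{\rho^2}\Big)=\frac{G}{\rho^2}\,\big(2y^3\,dv+db'\big)\ge0.$$

Suppose that $M(v_0)<0$. Then $M<0$ on $(\underline v,v_0]$, so $\rho$ is concave, and hence bounded above, on this bounded interval. This is impossible, because $\int_v^{v_0}\rho=\log G(v_0)-\log G(v)\to\infty$ as $v\downarrow\underline v$. Thus $M\ge0$, and $\rho$ is convex. ∎
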